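# Which Positions Can Be Watched? A Trichotomy for Temporal Regular Properties of Ground Term Rewriting Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyer and Genet check LTL formulas with regular predicates (R-LTL) on an abstraction of rewriting that shows the steps at one position and hides those below it. Their method is designed for finite-state systems. We ask which positions can be watched when the system has infinitely many states. We answer the question for ground rewriting systems and every fixed regular set $W$ of watched positions.

There are exactly three cases. If $W$ is finite, all of R-LTL is decidable in elementary time. If $W$ is infinite and all but finitely many of its positions lie on one branch, safety is decidable and hyper-Ackermann-complete, while R-LTL is $\Pi^0_1$-complete. Otherwise safety is $\Pi^0_1$-complete and R-LTL is $\Pi^1_1$-complete. In every case the predicates may inspect the whole term, and the hidden rewriting is unrestricted.

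## 1 Introduction

The aim of this paper is to find out how much of a term can be watched during rewriting before temporal verification becomes impossible. The question comes from the work of Boyer and Genet [6]. They observe that the position of a rewrite step often reflects its meaning. In their encoding of Java bytecode, root steps are calls and returns, and steps in the leftmost subterm execute the current method. They therefore select a level of analysis by selecting a position. From a completed tree automaton they extract a Kripke structure for that position, and they check R-LTL formulas on it. Infinite-state systems are left for future work.

We replace the single position by a regular set $W$ and consider ground rules. Their completion always terminates on ground rules, although the reachable terms may be unbounded in depth and width. Ground systems are a standard model of recursive programs that create threads. Reachability and recurrent reachability are decidable for them [13], but LTL is not (see [11, 17]). Decidability has been recovered by restricting the formula [17], the cycles of a global control [12], or the age of rewritten nodes [11]. For pushdown systems, LTL with regular predicates is decidable [10]. To our knowledge, restrictions on the watched positions have not been classified.

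Our contribution is that classification (Theorem 1). Two of its consequences go beyond the results above. First, full R-LTL is decidable for all ground systems when the steps down to a fixed depth are watched, although no finite Kripke structure need be adequate. Second, safety stays decidable when an entire infinite branch is watched. This covers a recursive main thread whose frames own recursive background threads, with all threads inspected after each step of the main one.

Both results come from the same observation. If a hidden subterm can show a sequence of observations, it can also show any subsequence. We therefore compare these histories rather than the terms themselves.

## 2 Preliminaries

We refer to [4] for rewriting, to [8] for tree automata, and to [15] for the function $F_{\omega^\omega}$ and the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$.

Positions are words of positive integers. The root is $\lambda$, and $\preceq$ is the prefix order. All terms are ground. A *ground TRS* $\mathcal R$ is a finite set of rules $l\to r$ between ground terms. R-LTL is LTL whose atoms are regular sets of terms, given by tree automata.

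A relation on terms is *tree-automatic* if a tree automaton recognizes the overlays of its tuples. Such relations are effectively closed under intersection and projection.

**Fact 1.** The following can be computed in elementary time.

1. From a ground TRS $\mathcal R$, an automaton for the relation $\to_{\mathcal R}^*$, which is tree-automatic [9].
2. From an automaton for a transitive tree-automatic relation $S$, an automaton for the terms that start an infinite sequence $s_0\,S\,s_1\,S\cdots$ [17, Theorem 1].

For finite or infinite words over a finite alphabet, $u\sqsubseteq v$ means that $u$ is a subsequence of $v$. On finite words this is a well-quasi-order (wqo) by Higman's lemma. We need a quantitative form.

**Fact 2** ([16, §5], with [15, §§4–5]). There is a multiply recursive function $\pi$ with the following property. Let $w_0,\dots,w_n$ be words over $s$ letters, with $|w_i|<c\,2^i$ and $w_i\not\sqsubseteq w_j$ for all $i<j$. Then $n\le F_{\omega^\omega}(\pi(s+c))$. If $s$ and $c$ are elementary in the input size, a problem solvable in time elementary in this bound belongs to $\mathbf F_{\omega^\omega}$.

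Call two words *equivalent* if each is a subsequence of the other. Every infinite word is equivalent to some $uv^\omega$: let $v$ list the letters that occur infinitely often, and let $u$ be a prefix containing all occurrences of the other letters. Moreover, $uv^\omega\sqsubseteq u'v'^\omega$ if and only if every letter of $v$ occurs in $v'$ and $u\sqsubseteq u'v'^{|u|}$. Hence $\sqsubseteq$ is a wqo on finite and infinite words together, and it is decidable on finite and ultimately periodic words.

## 3 Rewriting Watched at a Set of Positions

Fix a regular set $W\subseteq\{1,\dots,d\}^*$. We may assume that it is nonempty. The signature is part of the input and may contain arities greater than $d$.

**Definition 1 (Watched rewriting).** A step is *watched* if its position is in $W$, and *hidden* otherwise. We write $u\dashrightarrow v$ if $u$ rewrites to $v$ by finitely many hidden steps followed by one watched step. A *path* is a finite or infinite sequence $t_0\dashrightarrow t_1\dashrightarrow\cdots$ from the initial term $t_0$.

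For $W=\{\lambda\}$ this is the relation of [6]. As there, a formula is evaluated on a maximal finite path by repeating its last term forever.

**Definition 2 (Monitor).** A *monitor* consists of a complete deterministic bottom-up tree automaton with state set $T$ and a nondeterministic finite word automaton over $T$. The state $\tau(t)\in T$ reached on $t$ is the *type* of $t$. Along a path, the word automaton reads $\tau(t_1)\tau(t_2)\cdots$. It accepts finite paths by final state and infinite paths by the Büchi condition.

We study three problems. Each takes a ground TRS $\mathcal R$, a term $t_0$, and a formula or monitor.

- $\mathrm{MC}(W)$: does every maximal path satisfy the R-LTL formula?
- $\mathrm{Safe}(W)$: does the monitor accept no finite path?
- $\mathrm{Live}(W)$: does the monitor accept no infinite path?

Thus safety properties are given by their bad prefixes.

**Definition 3 (Thin and wide sets).** An infinite set of positions is *thin* if all but finitely many of its elements are prefixes of one infinite word. Otherwise it is *wide*.

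For instance, $1^*$ and $(12)^*\cup\{2,21\}$ are thin, while $1^*2$ and $1^*\cup2^*$ are wide.

**Theorem 1 (Trichotomy).** For ground TRSs and every fixed regular set $W$, the complexity is as follows.

| $W$ | $\mathrm{Safe}(W)$ | $\mathrm{MC}(W)$ and $\mathrm{Live}(W)$ |
|---|---|---|
| finite | elementary | elementary |
| thin | $\mathbf F_{\omega^\omega}$-complete | $\Pi^0_1$-complete |
| wide | $\Pi^0_1$-complete | $\Pi^1_1$-complete |

**Example 1.** Even the first row cannot be obtained from an ordinary finite Kripke structure. Take $W=\{1\}$, $t_0=f(e,a)$ and the rules
$$e\to e,\qquad a\to g(a,0),\qquad a\to b,\qquad 0\to1 .$$
Let $\mathit{Stop}$ say that $b$ occurs, and let $\mathit{Odd}$ say that $1$ occurs an odd number of times. The formula
$$\mathbf G\big(\mathit{Stop}\Rightarrow(\mathbf{FG}\,\mathit{Odd}\vee\mathbf{FG}\,\neg\mathit{Odd})\big)$$
holds, since only finitely many zeros remain once $b$ appears. However, $\mathit{Odd}$ can alternate arbitrarily many times after that moment. A finite Kripke structure that has all the traces of the system therefore has a reachable cycle on which $\mathit{Stop}$ holds and $\mathit{Odd}$ alternates. It violates the formula.

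The next lemma shows that it suffices to prove Theorem 1 for Safe and Live.

**Lemma 1.** An instance of $\mathrm{MC}(W)$ is equivalent to the conjunction of an instance of $\mathrm{Safe}(W)$ and one of $\mathrm{Live}(W)$. Conversely, both problems reduce to $\mathrm{MC}(W)$. All these translations take elementary time.

*Proof.* A term has a $\dashrightarrow$-successor exactly when it rewrites to a term with a redex at a watched position. By Fact 1, the set $\mathit{Dead}$ of terms without successor is effectively regular.

Given a formula, choose types that determine its predicates and $\mathit{Dead}$. Translate its negation into a Büchi automaton [19], and feed it the known first letter $\tau(t_0)$. This gives the Live instance. The Safe monitor runs the same automaton. It accepts when the current term is dead and the automaton accepts the endless repetition of that term's type.

Conversely, identify the states of the monitor's word automaton with $\mathbb Z_K$. Replace each symbol by $K$ indexed copies, and each rule by all its indexed versions. The *weight* of a term is the sum of its indices. Index $t_0$ so that its weight is the initial state.

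Erasing indices maps paths to paths. Every path lifts with any prescribed later weights, because each watched step can index its right-hand side freely. Let $P_q$ say that the weight is $q$, and $P'_a$ that the unindexed term has type $a$. Let $\mathit{Fin}$ say that the weight is final. These predicates are regular. Put
$$\theta=\neg\mathit{Dead}\wedge\bigvee_{q\xrightarrow{a}q'}\big(P_q\wedge\mathbf X(P_{q'}\wedge P'_a)\big).$$
Then $\neg(\theta\,\mathbf U\,\mathit{Fin})$ expresses the Safe instance, and $\neg(\mathbf G\theta\wedge\mathbf{GF}\,\mathit{Fin})$ expresses the Live instance. ∎

A *ray* is a set $xy^*$ with $y\ne\lambda$. A *comb* is a set $xy^*z$ where $y$ and $z$ are nonempty and have different first letters.

**Lemma 2.** If $W$ is thin, it contains a ray $xy^*$ such that all but finitely many elements of $W$ extend $x$, and all those that do are prefixes of $xy^\omega$. If $W$ is wide, it contains a comb, or two rays $x_1y_1^*$ and $x_2y_2^*$ with $x_1,x_2$ incomparable.

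*Proof.* An infinite regular set contains some $uv^*w$ with $v\neq\lambda$. Write $w=w'z$, where $w'$ is the longest common prefix of $w$ and $v^\omega$. Then $vw'=w'y$ for a conjugate $y$ of $v$. So $uv^*w=(uw')y^*z$, which is a ray if $z=\lambda$ and a comb otherwise.

A comb is an infinite antichain, so a set containing one is wide. Suppose that $W$ is infinite and contains no comb. Take a ray $xy^*\subseteq W$, and let $W'$ be the regular set of elements of $W$ that are not prefixes of $xy^\omega$.

If $W'$ is finite, then $W$ is thin, and replacing $x$ by a long enough $xy^n$ gives the first claim. Otherwise $W'$ contains a ray $x'y'^*$. The word $x'$ is incomparable with $xy^n$ for large $n$, so $W$ contains two rays as required and is wide. ∎

## 4 From Ground Rewriting to History Machines

In this section $W$ is finite or thin. We separate the steps on the way to $W$ from the rest of the computation.

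**Definition 4 (History machine).** A *history machine* has a finite set $Q$ of states with an initial state, a stack, and $k$ registers. It has a finite alphabet $\Sigma$ containing a monoid $M$, and a finite set of *sorts*. Each sort $\gamma$ comes with a set $H_\gamma$ of finite or infinite words over $\Sigma$ that is closed under subsequences. Each transition in its finite set $\Delta$ carries one of the instructions
$$\mathsf{nop},\qquad \mathsf{push}\,\gamma,\qquad \mathsf{pop}\,\gamma,\qquad \mathsf{reset}_i\,\gamma,\qquad \mathsf{obs}(m;a_1,\dots,a_k),$$
where $m\in M$ and $a_i\in\Sigma$.

The stack and registers hold *items*. A push creates an item of sort $\gamma$, and a pop removes a top item of that sort. A reset replaces the item in register $i$ by a new item of sort $\gamma$. Initially the stack is empty and each register holds an item of a sort $\top$, where $H_\top$ contains all words.

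A *segment* is a finite sequence of consecutive transitions. A *run* is a finite or infinite such sequence that starts in the initial state and respects the stack.

**Definition 5 (Valid run).** An *annotation* of a run gives a value to each item present at each instruction $\mathsf{obs}(m;a_1,\dots,a_k)$. The item in register $i$ gets $a_i$. The stack items get elements of $M$ whose product, from bottom to top, is $m$.

The *history* of an item is the sequence of its values. An annotation is *valid* if every item of sort $\gamma$ has its history in $H_\gamma$. A run is valid if it has a valid annotation.

A finite run is *accepting* if it ends in a designated final state with empty stack. An infinite run is accepting if it takes designated *marked* obs transitions infinitely often.

### Cells

Let $B$ be the set of prefixes of elements of $W$. If $W$ is finite, put $B_0=B$. If $W$ is thin, take $x,y$ from Lemma 2, and let $B_0$ be the finite set of elements of $B$ that do not extend $x$. The other elements of $B$ lie on the branch $xy^\omega$.

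Let $p\in B$ be a position of $t$, with $t|_p=f(s_1,\dots,s_n)$. The *cell* at $p$ is obtained by replacing $s_i$ with a hole whenever $pi\in B$. Its other arguments are its *side arguments*. Write $c\Rightarrow c'$ if $c'$ results from zero or more steps in the side arguments of $c$. This relation is transitive. The steps at positions outside $B$ are exactly the steps in side arguments, and they are all hidden.

A cell $c$ with $j\ge1$ holes induces a function $[c]\colon T^j\to T$. For a cell without holes, let $[c]\colon T\to T$ be constant with value $\tau(c)$. Let $\Sigma$ consist of all functions $T^j\to T$ with $1\le j\le d$, and let $M=T^T$ under composition.

Apart from $\top$, a sort is a pair $(b,b')$ or $(b,\infty)$. Here $b$ and $b'$ are cells obtained from subterms of $t_0$ or of the rules. They describe a cell when it is created and when it is consumed, and $\infty$ means that it is never consumed. Put
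$$H_{(b,b')}=\{[c_1]\cdots[c_n]\mid n\ge0,\ b\Rightarrow c_1\Rightarrow\cdots\Rightarrow c_n\Rightarrow b'\}.$$
Define $H_{(b,\infty)}$ in the same way from all finite or infinite chains $b\Rightarrow c_1\Rightarrow\cdots$. By transitivity, these sets are closed under subsequences.

A sort also records the residual $p^{-1}W$ of its position $p$, and whether $p=x$. This finite information does not affect $H_\gamma$. It tells the machine whether $p$ is watched and how a term placed at $p$ splits into cells.

### The machine

There is one register for each $p\in B_0$. It holds the item for the cell at $p$, or a $\top$ item if the term has no such position. The stack holds the items for the remaining cells, with the deepest on top. The control remembers the monitor state and the sorts in the registers.

The machine first creates the items for $t_0$, guessing the second components of their sorts. It then repeatedly chooses a rule $l\to r$ and a present position $p\in B$, and performs the following *move*.

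1. Remove the items at and below $p$, by pops and by resets to $\top$. Check that their second components are exactly the cells of $l$ placed at $p$. At most $|l|$ items are involved.
2. If $p\in W$, execute an obs instruction with guessed values. Compute from them the type of the new term, and take a monitor transition on that type. Mark the instruction if the monitor enters a final state.
3. Create items for the cells of $r$ placed at $p$, guessing their second components.

In step 2 the type is computed by composing the register values upwards, with $\tau(r)$ at $p$. In the thin case we may also need the type at $x$. If $p\succeq x$, it is $m(\tau(r))$. If $p$ is incomparable with $x$ and $x$ is present, the top cell has no hole, so $m$ is constant and gives that type. If $p\prec x$, it is not needed.

Between moves, when the monitor state is final, the machine may enter its own final state. There it can only pop, and it may pop any sort.

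The finite part of this machine is computable in elementary time. The number $k=|B_0|$ depends only on $W$, and the stack is unused when $W$ is finite.

**Theorem 2 (Correctness and completeness).** The monitor accepts a finite (respectively infinite) path if and only if the machine has a valid accepting finite (respectively infinite) run.

*Proof.* Expand an accepted path into a derivation, and make one move for each step at a position in $B$. A cell persists from its creation until the next step at a prefix of its position. In between, it changes only by $\Rightarrow$. Take as its second component its form when it is consumed, or $\infty$ if this never happens. At each watched step that it survives, give it its actual value. This annotation is valid, and the machine computes the actual types.

Conversely, take a valid annotation of an accepting run. For each item of sort other than $\top$, choose a chain witnessing that its history is in $H_\gamma$. We build a derivation move by move. Before a move, rewrite each cell that is about to be removed to the end $b'$ of its chain. If the move contains an obs, also advance every other cell to the next element of its chain. These finitely many hidden steps take place in disjoint side arguments.

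The subterm at $p$ is now $l$, so the rule applies. If $p\in W$, the resulting term has the type computed by the machine. We thus obtain an accepted path, with one $\dashrightarrow$ step for each obs. ∎

**Lemma 3.** Membership in $H_\gamma$ of a finite word $u$, or of a word $uv^\omega$, is decidable in time elementary in the input and the lengths of $u,v$.

*Proof.* By Fact 1, $\Rightarrow$ is tree-automatic. The cells with a given value form a regular set. For $u=a_1\cdots a_n$, write $c\Rightarrow_u c'$ if
$$c\Rightarrow c_1\Rightarrow\cdots\Rightarrow c_n\Rightarrow c'\quad\text{for some cells with }[c_i]=a_i .$$
Intersections and projections give an automaton of elementary size for $\Rightarrow_u$. This settles finite words.

The word $uv^\omega$ is in $H_{(b,\infty)}$ exactly when $b\Rightarrow_u c$ for some $c$ that starts an infinite $\Rightarrow_v$-sequence. The relation $\Rightarrow_v$ is transitive, because $c'\Rightarrow_v c''$ implies $c'\Rightarrow c''$. So Fact 1(2) applies. The other sorts are trivial for infinite words. ∎

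The sets of finite histories are regular by Higman's lemma, but we never need automata for them. The algorithms below use only Lemma 3.

## 5 Verification of Safety and Liveness

### Finitely many positions

**Theorem 3.** For every fixed finite $W$, $\mathrm{Safe}(W)$ and $\mathrm{Live}(W)$ are decidable in elementary time.

*Proof.* The stack is unused, so a run determines its annotation. Consider a segment or run $\alpha\beta\eta$ in which $\beta$ is a nonempty loop. Call $\beta$ *removable* if $\alpha$ and $\alpha\beta$ have a common suffix that resets every register reset by $\beta$.

Deleting a removable loop from a run preserves validity. If $\beta$ does not reset a register, the current item of that register loses a factor of its history. If it does, the items held after $\alpha$ and after $\alpha\beta$ have the same sort and the same history so far. After the deletion, the first therefore has the complete history of the second. A deletion also preserves the set of registers that a segment resets.

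Call a segment *reduced* if it has no removable loop. Factors of reduced segments are reduced. We claim that a reduced segment resetting at most $r$ registers has length at most $N_r$, where
$$N_0=|Q|,\qquad N_r=N_{r-1}+|\Delta|^{N_{r-1}+1}.$$
For $r=0$, every loop is removable. Suppose that a reduced segment resets exactly $r>0$ registers. By induction, each of its factors of length $N_{r-1}+1$ resets all of them. If such a factor occurred twice, the part between the ends of the two occurrences would be removable. These factors are therefore distinct, which proves the claim.

Put $N=N_k$. It is elementary because $k$ is fixed. A shortest valid accepting finite run has length at most $N$, so exhaustive search and Lemma 3 decide Safe.

Now take a valid accepting infinite run, and let $S$ be the set of registers reset infinitely often. Write the run as $\sigma_0\delta\sigma_1\delta\sigma_2\cdots$, so that:

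- $\delta$ is a marked transition;
- every transition after $\sigma_0$ occurs infinitely often;
- each $\sigma_j$ with $j\ge1$ resets all of $S$.

Let $J$ be one more than the number of segments of length at most $N$. Delete removable loops until $\sigma_0,\dots,\sigma_J$ are reduced. Then $\sigma_i=\sigma_j$ for some $1\le i<j\le J$. Put
$$\alpha=\sigma_0\delta\cdots\delta\sigma_i,\qquad \beta=\delta\sigma_{i+1}\cdots\delta\sigma_j .$$

We check that $\alpha\beta^\omega$ is valid. Every $\alpha\beta^n$ ends in $\sigma_i$, which resets all of $S$. So each item of a register in $S$ has the sort and history of an item removed during $\alpha\beta$. For a register outside $S$, only the last item is affected. After $\sigma_0$, its new history uses only letters that occur infinitely often in its old history. The new history is thus a subsequence of the old one.

It suffices to search the accepting runs $\alpha\beta^\omega$ with $|\alpha\beta|\le(J+1)(N+1)$. To check validity, test the items removed during $\alpha\beta\beta$, and the ultimately periodic history of the last item of each register that $\beta$ does not reset. Lemma 3 does this in elementary time. ∎

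### Safety along one branch

**Theorem 4.** If $W$ is thin, $\mathrm{Safe}(W)$ is in $\mathbf F_{\omega^\omega}$.

The proof needs a way to shorten runs that use the stack. A segment is *balanced* if its pushes and pops match each other. Fix a finite run with a valid annotation. The *summary* of a balanced factor $\sigma$ consists of:

- its first and last states;
- the word $w\in M^*$ that lists, for each obs in $\sigma$, the product of the values of the stack items created before $\sigma$;
- for each register $i$, the word $u_i$ of its values before its first reset in $\sigma$, the sort of its last reset, and the word $v_i$ of its values after that reset.

If register $i$ is not reset, $u_i$ lists all its values in $\sigma$, the sort is "none", and $v_i$ is empty. Write $\sigma'\le\sigma$ if the states and sorts agree and each word of $\sigma'$ is a subsequence of the corresponding word of $\sigma$.

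**Lemma 4 (Replacement).** If $\sigma'\le\sigma$ are balanced factors of the run, replacing $\sigma$ by a copy of $\sigma'$ gives a valid run.

*Proof.* The result is a run, since both factors are balanced and have the same end states. Items created and removed inside $\sigma'$ keep their histories in the copy.

The items on the stack when $\sigma$ begins stay there throughout $\sigma$. Fix an embedding of $w(\sigma')$ into $w(\sigma)$. At each obs of the copy, give these items the values that they had at the corresponding obs of $\sigma$. Their product is the required letter of $w(\sigma')$, so the product of the whole stack is correct. Their histories become subsequences of the old ones.

For the item in register $i$ when $\sigma$ begins, the factor $u_i(\sigma)$ of its history becomes $u_i(\sigma')$. It is removed in the copy exactly when it was removed in $\sigma$. In that case the item created by the last reset has the same sort as before, and the prefix $v_i(\sigma)$ of its history becomes $v_i(\sigma')$. All other histories are unchanged. Closure under subsequences gives validity. ∎

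The embeddings for the stack and for the different registers need not agree, because these items evolve independently.

*Proof of Theorem 4.* Let $\rho$ be a shortest valid accepting finite run, and fix a valid annotation. The run is balanced. A balanced segment of length at least 2 is either a balanced segment enclosed by a push and a pop, or a concatenation of two nonempty balanced segments. Repeatedly pass to the enclosed segment or to the longer part. In reverse order, this gives nested balanced factors $\sigma_0,\dots,\sigma_n=\rho$ with
$$|\sigma_0|\le1,\qquad |\sigma_i|<|\sigma_{i+1}|\le2|\sigma_i|+2 .$$
Hence $|\sigma_i|\le3\cdot2^i-2$. We never have $\sigma_i\le\sigma_j$ with $i<j$, since Lemma 4 would shorten $\rho$.

Encode the summary of $\sigma_i$ as a word $z_i$. Use one special letter for its states and sorts, followed by its $2k+1$ words written over disjoint copies of $\Sigma$. Then $z_i\sqsubseteq z_j$ implies $\sigma_i\le\sigma_j$. The alphabet has elementary size, and $|z_i|<3(k+1)2^i$.

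Fact 2 now bounds $n$, and hence $|\rho|$. Enumerate the annotated runs up to this length and check them by Lemma 3. The time taken is elementary in the bound. ∎

### Liveness along one branch

**Theorem 5.** If $W$ is thin, $\mathrm{Live}(W)$ is in $\Pi^0_1$.

*Proof.* We give finite certificates for the existence of a valid accepting infinite run.

A *plan* is a finite run with a valid annotation and a word, called its *future*, for each item present at the end. The history of such an item followed by its future must belong to its $H_\gamma$. Futures of stack items are infinite words over $M$. Futures of register items may be finite or infinite.

Let $\alpha$ be a prefix of the plan's run such that no item on the stack after $\alpha$ is popped later. The *remaining word* of an item present after $\alpha$ consists of its later values, followed by its future if it has one. The *offer* at $\alpha$ is the tuple $(q;w;u_1,\dots,u_k)$, where:

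- $q$ is the state after $\alpha$;
- $w\in M^\omega$ is the letterwise product of the remaining words of the items then on the stack;
- $u_i$ is the remaining word of the item then in register $i$.

Order offers by equality of states and $\sqsubseteq$ on each word. This is a wqo.

A *certificate* is a plan with run $\alpha\beta$ such that $\beta$ contains a marked transition, $\beta$ pops no item created in $\alpha$, and the offer $O$ at $\alpha$ is below the offer $O'$ at $\alpha\beta$.

*A valid accepting infinite run yields a certificate.* Fix a valid annotation. There are infinitely many prefixes after which no item then on the stack is ever popped. Each is a plan, with the actual remaining histories as futures. Choose an infinite sequence of them separated by marked transitions. By the wqo property, two have increasing offers.

*Certificates can be enumerated.* Regard the futures of the $h$ stack items as one word over $M^h$, and replace it by an equivalent ultimately periodic word. Do the same for each infinite register future. Every future and every word in the two offers is replaced by an equivalent one, so we still have a certificate. It is now a finite object, which can be checked by Lemma 3 and Section 2.

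*A certificate yields a valid accepting infinite run.* Suppose that a plan with run $\rho$ has final offer $O$. This holds for $\rho=\alpha$, with the remaining words as futures. We extend it to a plan with run $\rho\beta$.

Items created in $\beta$ receive the values and futures that they have in the certificate. The items present after $\rho$ take their values from the beginning of their futures and keep the rest. The product over the old stack items is given by $O$, so it is the same as in the certificate, and every obs is satisfied. An old register item that $\beta$ removes uses exactly its future $u_i$. We obtain a plan with final offer $O'$.

Since $O$ is below $O'$, we can pass to subsequences of the futures so that the final offer becomes $O$ again. For this we use one common embedding for all stack items. Repeating the construction annotates $\alpha\beta^\omega$.

Every removed item has its history in its $H_\gamma$. Consider an item that is never removed, and the first of these plans in which it occurs. Each later round consumes a prefix of its future and replaces the rest by a subsequence. Its complete history is therefore a subsequence of its history followed by its future in that first plan. So it belongs to $H_\gamma$, and $\alpha\beta^\omega$ is valid and accepting. ∎

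## 6 Lower Bounds

Let $g$ have arity $d+1$, and let $\bot$ be a constant. For $w\in\{1,\dots,d\}^*$, let $C_w$ be the context with its hole at $w$, the symbol $g$ at each proper prefix of $w$, and $\bot$ elsewhere. Positions ending in $d+1$ are never watched.

**Theorem 6.** If $W$ is thin, $\mathrm{Safe}(W)$ is $\mathbf F_{\omega^\omega}$-hard and $\mathrm{Live}(W)$ is $\Pi^0_1$-hard.

*Proof.* We simulate a finite control with one lossy FIFO channel, initially empty. Take a ray $xy^*\subseteq W$. For each message $a$, introduce constants $a$ and $\bar a$. Let $D_a$ be $C_y$ with $a$ as the last argument of its root. The initial term is $C_x[e]$, and the rules are
$$e\to D_a[e],\qquad e\to e,\qquad a\to\bar a,\qquad \bar a\to\bot .$$
The constant $e$ is always at a position $xy^n$. So the first two rules are always watched, and the last two are always hidden.

The *content* of a term lists its constants $a$ and $\bar a$ from the root downwards. Regular predicates can test the parity of $n$, the first and last letters of the content, and the presence of each letter. The monitor implements three operations. Each starts from a content $w$ without bars and must end in a content $w'$ without bars.

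- **Write $a$.** Take one step that changes the parity, after which the content ends in $a$. The possible results are $w'=ua$ with $u\sqsubseteq w$.
- **Read $a$.** Take two steps that preserve the parity. After the first, the content must begin with $\bar a$. This letter disappears during the second step, so the possible results are the $w'$ with $aw'\sqsubseteq w$.
- **Test that $a$ is absent.** Take one step that preserves the parity, after which $a$ does not occur. The possible results are the $w'\sqsubseteq w$ without $a$.

The first two are the operations of a lossy channel, with the loss of a newly written message postponed to the next operation. Control-state reachability for one lossy channel is $\mathbf F_{\omega^\omega}$-hard [7], [15, §6]. The class is closed under complement, which proves the first claim.

For the second claim we use Mayr's finite-budget argument [14]. Take a deterministic two-counter machine and messages $c_0,c_1,c_2$. The control first writes any number of letters $c_0$. It then simulates the machine, representing counter $i$ by the number of letters $c_i$:

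- an increment reads $c_0$ and writes $c_i$;
- a decrement reads $c_i$ and writes $c_0$;
- a zero test checks that $c_i$ is absent.

Between instructions it may rotate the channel by reading a letter and writing it back. When the machine halts, the control decrements both counters, tests them for zero, visits a final state, and restarts the simulation.

If the machine halts from zero counters, a sufficient supply of $c_0$ gives an accepted infinite path. Conversely, take an accepted infinite path. After the first phase every write follows its own read, so only finitely many messages are lost. Some complete round between two visits to the final state therefore has no loss. It is an exact halting computation from zero counters. Thus non-halting reduces to $\mathrm{Live}(W)$. ∎

**Theorem 7.** If $W$ is wide, $\mathrm{Safe}(W)$ is $\Pi^0_1$-complete and $\mathrm{Live}(W)$ is $\Pi^1_1$-complete.

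*Proof.* Membership follows by quantifying over finite and infinite derivations and monitor runs. For nondeterministic two-counter machines, reaching a given state is $\Sigma^0_1$-hard, and visiting it infinitely often is $\Sigma^1_1$-hard [1]. We represent counter $i$ by the number $n_i$ of occurrences of a constant $c_i$. Lemma 2 gives two cases.

*Two rays.* This is the usual encoding of two stacks (see [11]). Start from a term with $e_i$ at $x_i$, for $i=1,2$, and only $g,\bot$ elsewhere. Let $D_i$ be $C_{y_i}$ with $c_i$ as the last argument of its root. Use the rules
$$e_i\to e_i,\qquad e_i\to D_i[e_i],\qquad D_i[e_i]\to e_i .$$
Every step takes place at a position $x_iy_i^n$ and is watched.

*A comb $xy^*z$.* Let $D$ be a context with its hole at $y$, a constant $o$ at $z$, and only $g,\bot$ elsewhere. Start from $C_x[e]$ and use
$$e\to D[e],\qquad o\to o,\qquad o\to c_i,\qquad c_i\to o .$$
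The last three rules are always watched. The first leaves the counters unchanged. It supplies a new $o$ within one $\dashrightarrow$ step, since it can be followed by $o\to o$ if it is hidden.

In both cases, a $\dashrightarrow$ step changes at most one counter, and by at most one. From any reachable term, each such change that keeps the counters nonnegative can be made in two steps, the first of which leaves the counters unchanged.

The monitor observes each $n_i$ modulo 3 and whether $n_i=0$. It can therefore identify every change and perform zero tests. It simulates the counter machine exactly, with two steps per instruction. ∎

Theorems 3–7 and Lemma 1 prove Theorem 1.

## 7 Conclusion, Discussion

For ground rules, the shape of the watched set determines what can be verified. Finitely many positions allow all of R-LTL. One infinite branch, with finitely many further positions, allows safety, and every violation of an R-LTL formula still has a finite certificate. Any other regular set makes safety undecidable.

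Several ideas in the proofs have precedents. Subsequence closure is used to summarize threads by Atig, Bouajjani and Touili [3] and by Atig, Bouajjani and Qadeer [2]. Here the summarized components are arbitrary ground systems, and unboundedly many are inspected at once. The induction on registers in Theorem 3 resembles the induction on channels in [5], and Theorem 5 adapts the familiar lasso argument for lossy channels. Uezato and Minamide [18] allow transductions of a whole stack, and reduce to ordinary pushdown systems under a finiteness condition. By Theorem 6, the thin case has no effective reduction to pushdown systems that preserves LTL.

Two questions remain. The bound in Theorem 3 is a tower whose height depends on $W$, and we do not know whether that dependence is necessary. Also, the lower bounds for one ray and for combs use predicates that inspect the whole term. The classification may be different for a monitor that sees only the names of the watched rules.
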